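\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\dbP{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cL{\mathcal{L}}
\def\sC{\mathscr{C}}
\def\sE{\mathscr{E}}
\def\sO{\mathscr{O}}
\def\a{\alpha}
\def\d{\delta}
\def\e{\varepsilon}
\def\pa{\partial}

\begin{document}

\title{\bf How often is a sophisticated agent a wise one?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
J.~Zhang found a time inconsistent control problem whose unique equilibrium is strictly dominated at every time before the horizon. We give a general criterion for this phenomenon, for controlled diffusions with smooth bounded data, unconstrained controls, and costs that depend on the initial time. When the noise is nondegenerate and uncontrolled, the drift is affine in the control and the running cost is uniformly convex in it, the equilibrium is unique whenever it exists, and it is strictly dominated at all times $t<T$ and all states for an open dense subset of the problems that have one. We also show, for convex problems with costs analytic in the initial time, that a strategy which always remains Pareto optimal for the present and future selves exists if and only if the problem is time consistent.
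\end{abstract}

\noindent{\bf Keywords.} Time inconsistency, equilibrium strategy, Pareto optimality, non-exponential discounting, genericity, Hardy inequality.

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 93E20, 49L20, 91A65

\section{Introduction}

An agent who knows that her preferences will change may regard her selves at different dates as the players of a game, and follow an equilibrium of that game. The idea is due to Strotz \cite{Strotz}. Its continuous time theory was developed by Ekeland-Lazrak \cite{EL}, Yong \cite{Yong} and Bj\"ork-Khapko-Murgoci \cite{BKM}, among others; see the survey He-Zhou \cite{HZ}. Zhang \cite{Zhang} showed that the outcome can be bad for all selves at once. He gave a deterministic problem with a unique equilibrium, together with a control whose cost is strictly smaller at every $t<T$. His cost is not convex and involves a coefficient with infinitely many jumps, so one might suspect that the phenomenon is exceptional.

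In this note we show that it is typical in a standard class of problems. We consider controlled diffusions with smooth bounded data and unconstrained controls, where the costs depend on the initial time, as they do under non-exponential discounting. Given a feedback equilibrium $\a^*$, we look for a single strategy $\hat\a$ such that
\begin{equation}\label{Pareto}
J(t,x,\hat\a)<J(t,x,\a^*)\quad\mbox{for all } t<T \mbox{ and all } x.
\end{equation}
The two costs always agree at $t=T$, and without a state variable \eqref{Pareto} is exactly the conclusion of \cite{Zhang}. Call the problem convex if the volatility is uncontrolled, the drift is affine in the control, and the running cost is convex in the control. We prove three results on \eqref{Pareto}.
\begin{itemize}
\item It holds under a nonvanishing condition on one explicit function $\kappa$, which measures the disagreement between neighboring selves (Theorem \ref{thm-strict}). Convexity is not needed, and the volatility may be controlled or degenerate.
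\item For nondegenerate convex problems with two discount rates, it holds if and only if $\a^*$ is optimal for no self $(t,x)$ with $t<T$ (Theorem \ref{thm-two}).
\item For nondegenerate, uniformly convex problems the equilibrium is unique whenever it exists, and \eqref{Pareto} holds on an open dense subset of the problems that have one (Theorem \ref{thm-generic}).
\end{itemize}

Zhang also proposed to look for strategies that are both time consistent and Pareto optimal, and noted that the first property has to be given a meaning. We adopt the following one: the agent keeps her original costs, and at each date the rest of her strategy must be Pareto optimal for the selves that remain. We call such a strategy wise. For convex problems whose costs are analytic in the initial time, which covers hyperbolic discounting, we prove that a wise strategy exists only when the problem is already time consistent (Theorem \ref{thm-wise}). So in this class no change of solution concept can meet the requirement. This does not affect approaches that modify the costs of the later selves, such as Karnam-Ma-Zhang \cite{KMZ}.

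The inefficiency of equilibria has a long history in economics. Phelps-Pollak \cite{PP} observed, in discrete time and with infinite horizon, that all generations can gain by saving more. The underlying idea, which we use too, is that a small deviation has a second order cost for the self who makes it and a first order effect on earlier selves. Goldman \cite{Goldman} and Caliendo-Findley \cite{CF} obtained Pareto improvements in finite horizon models, and Kodritsch \cite{Kodritsch} gave a condition that excludes them. The closest result to our genericity theorem is that of Heifetz-Minelli-Polemarchakis \cite{HMP}, who proved that in discrete time the backward induction path generically admits a Pareto improvement. For mean-variance problems, see Bensoussan-Wong-Yam \cite{BWY}.

When whole paths are compared, a late self can be compensated by what she inherits. In \eqref{Pareto} the two strategies are compared from the same state, so this is impossible. Indeed, with finitely many dates, a backward induction strategy with unique best responses is always wise, as one sees by looking at the last date at which a competitor differs from it. In continuous time the difficulty is to protect the selves near the end of a deviation, or near the edge of its support, who have almost nothing left to gain. We handle them with a Hardy type inequality along the controlled diffusion. A related tapering of cooperation before a deadline occurs in the revision games of Kamada-Kandori \cite{KK}. We do not treat costs that depend on the initial state, or nonlinearly on expectations.

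Section \ref{sect-problem} introduces the problem. Section \ref{sect-strict} proves \eqref{Pareto}, Section \ref{sect-wise} deals with wise strategies, and Section \ref{sect-generic} with the generic case. Section \ref{sect-eg} shows the role of the assumptions.

\section{The problem}\label{sect-problem}

Fix $T>0$. The state $x$ lies in $\R^d$ and the control $a$ in $\R^m$. We allow $d=0$, which means that there is no state. A function is called {\it smooth} if it is $C^\infty$ and if it and each of its derivatives are bounded as long as $a$ stays in a bounded set. We are given smooth functions $b(s,x,a)$, $\sigma(s,x,a)$, $f(t,s,x,a)$, $g(t,x)$, where $t,s\in[0,T]$. Only the values of $f$ for $t\le s$ enter the cost, and all further conditions and formulas for $f$ refer to this region.

Let $\cA$ be the set of smooth feedback strategies $\a:[0,T]\times\R^d\to\R^m$. Under $\dbP^\a_{s,x}$ the state starts from $X_s=x$ and solves
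\[
dX_r=b(r,X_r,\a(r,X_r))\,dr+\sigma(r,X_r,\a(r,X_r))\,dW_r,
\]
where $W$ is a Brownian motion. Set
\begin{gather*}
v^\a(t,s,x):=\E^\a_{s,x}\Big[\int_s^T f(t,r,X_r,\a(r,X_r))\,dr+g(t,X_T)\Big],\\
J(t,x,\a):=v^\a(t,t,x),\qquad V(t,x):=\inf_{\a\in\cA}J(t,x,\a).
\end{gather*}
The problem is {\it time consistent} if $J(\cdot,\cdot,\a)\equiv V$ for some $\a\in\cA$.

\begin{defn}\label{defn}
Let $\a\in\cA$.

(i) $\a$ is an equilibrium if, for all $t<T$, $x\in\R^d$ and $\beta\in\cA$,
\[
\liminf_{\d\downarrow0}\frac1\d\big[J(t,x,\beta{\bf 1}_{[0,t+\d)}+\a{\bf 1}_{[t+\d,T]})-J(t,x,\a)\big]\ge0 .
\]

(ii) $\a$ is strictly dominated if some $\hat\a\in\cA$ satisfies $J(t,x,\hat\a)<J(t,x,\a)$ on $[0,T)\times\R^d$.

(iii) $\a$ is Pareto optimal on $[t_0,T]$ if no $\beta\in\cA$ satisfies $J(t,x,\beta)\le J(t,x,\a)$ on $[t_0,T]\times\R^d$ with strict inequality at some point of this set. It is wise if it is Pareto optimal on $[t_0,T]$ for every $t_0<T$.
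\end{defn}

The following conditions are in force only where they are mentioned.
\begin{itemize}
\item[(E)] For each $M$ there is $c>0$ such that $\sigma\sigma^\top\ge cI$ when $|a|\le M$.
\item[(C)] $\sigma$ does not depend on $a$, $b=b_0(s,x)+b_1(s,x)a$, and $f$ is convex in $a$.
\end{itemize}
Under (E), Aronson's estimate \cite{Aronson} says that for $\beta\in\cA$ the law of $X_{t+u}$ under $\dbP^\beta_{t,x}$ has a density $p$ with
\begin{equation}\label{Aronson}
C^{-1}u^{-d/2}e^{-C|y-x|^2/u}\le p(y)\le Cu^{-d/2}e^{-|y-x|^2/(Cu)},
\end{equation}
where $C$ depends on $\beta$ only through a bound on $\|\beta\|_{C^1}$.

We recall some standard facts. Since the state depends smoothly on its initial value, $v^\a$ is smooth, with or without (E); see Krylov \cite[Chapter 2]{Krylov}. Let $\cL^a:=b(s,x,a)\cdot\pa_x+\frac12{\rm tr}(\sigma\sigma^\top(s,x,a)\pa^2_{xx})$ and
\begin{align*}
H^\a(t,s,x,a)&:=f(t,s,x,a)+\cL^av^\a(t,s,x),\\
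G^\a(t,s,x,a)&:=H^\a(t,s,x,a)-H^\a(t,s,x,\a(s,x)).
\end{align*}
Then $\pa_sv^\a+H^\a(t,s,x,\a(s,x))=0$. Applying It\^o's formula to $v^\a(t,s,X_s)$, we get
\begin{equation}\label{diff}
J(t,x,\beta)-J(t,x,\a)=\E^\beta_{t,x}\int_t^TG^\a(t,s,X_s,\beta(s,X_s))\,ds
\end{equation}
for $\beta\in\cA$, and also for the concatenations in Definition \ref{defn} (i). The limit in that definition therefore equals $G^\a(t,t,x,\beta(t,x))$. This gives the usual characterization, cf.\ \cite[Theorem 1]{HZ}:
\begin{equation}\label{HJB}
\a\mbox{ is an equilibrium}\iff G^\a(s,s,x,a)\ge0\ \mbox{ for all }(s,x,a).
\end{equation}

To each $\a\in\cA$ we associate the smooth $\R^m$-valued functions
\[
K(t,s,x):=\pa_aH^\a(t,s,x,\a(s,x)),\qquad \kappa_j(s,x):=\frac{(-1)^j}{j!}\,\pa_t^jK(t,s,x)\Big|_{t=s},\quad j\ge0.
\]
Thus $K$ is the marginal cost, for the self at time $t$, of the action taken at $(s,x)$. The {\it order} of $\a$ is the least $k$ with $\kappa_k\not\equiv0$, and is infinite if there is none. By \eqref{HJB} an equilibrium has $\kappa_0\equiv0$. When the order $k$ is finite we write $\kappa:=\kappa_k$, and Taylor's formula gives a constant $C_K$ with
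\begin{equation}\label{expand}
|K(t,s,x)-(s-t)^k\kappa(s,x)|\le C_K(s-t)^{k+1},\qquad t\le s.
\end{equation}
Finally, by \eqref{diff} there is a constant $C_H>0$ such that, for all $h\in\cA$ with $|h|\le1$,
\begin{equation}\label{Taylor}
J(t,x,\a+h)-J(t,x,\a)\le\E^{\a+h}_{t,x}\int_t^T\big[K\cdot h+C_H|h|^2\big]ds.
\end{equation}
In such integrals $K$ is evaluated at $(t,s,X_s)$ and the other functions at $(s,X_s)$.

\section{Strict domination}\label{sect-strict}

For an equilibrium, $K$ vanishes at $s=t$, so the quadratic term in \eqref{Taylor} cannot be absorbed pointwise. The next lemma absorbs it after integration. It adapts the usual proof of Hardy's inequality by integration by parts.

\begin{lem}\label{lem-Hardy}
Let $\psi(s,x)\ge0$ be smooth with $\psi(T,\cdot)=0$. Let $\beta\in\cA$ and $L\ge0$ satisfy $\pa_s\psi+\cL^{\beta(s,x)}\psi\ge-L$. Then, for all integers $n>k\ge0$ and all $(t,x)$,
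\[
\E^\beta_{t,x}\int_t^T\psi^n\,ds\le\binom nkL^k\,\E^\beta_{t,x}\int_t^T(s-t)^k\psi^{n-k}\,ds .
\]
\end{lem}
\begin{proof}
Put $u_i(s):=\E^\beta_{t,x}[\psi^i(s,X_s)]$. For $i\ge2$ we have $u_i(T)=0$ and, by It\^o's formula,
\[
u_i'=\E^\beta_{t,x}\Big[i\psi^{i-1}(\pa_s\psi+\cL^{\beta}\psi)+\frac{i(i-1)}2\psi^{i-2}|\sigma^\top\pa_x\psi|^2\Big]\ge-iLu_{i-1}.
\]
Hence, for $j\ge0$,
\[
\int_t^T(s-t)^ju_i\,ds=-\int_t^T\frac{(s-t)^{j+1}}{j+1}u_i'\,ds\le\frac{iL}{j+1}\int_t^T(s-t)^{j+1}u_{i-1}\,ds .
\]
Apply this with $i=n-j$ for $j=0,\dots,k-1$.
\end{proof}

\begin{prop}\label{prop-improve}
Let $\a,\xi\in\cA$, and let $\psi\ge0$ be smooth with $\psi(T,\cdot)=0$. Assume that, for some $t_0<T$, $c>0$ and integer $k\ge0$,
\begin{equation}\label{sign}
K(t,s,x)\cdot\xi(s,x)\le-c(s-t)^k\psi(s,x)\quad\mbox{whenever } t_0\le t\le s\mbox{ and }\psi(s,x)>0 .
\end{equation}
Set $h:=\psi^{k+1}\xi$ and $\Gamma(t,x,\beta):=\E^\beta_{t,x}\int_t^T(s-t)^k\psi^{k+2}ds$. Then there is $C>0$ such that, for all $t\ge t_0$, all $x$, and all $\beta\in\cA$ with $|\beta-\a|\le1$,
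\begin{equation}\label{two}
\E^\beta_{t,x}\int_t^TK\cdot h\,ds\le-c\,\Gamma(t,x,\beta),\qquad\E^\beta_{t,x}\int_t^T|h|^2ds\le C\,\Gamma(t,x,\beta).
\end{equation}
In particular, for all small $\e>0$,
\begin{equation}\label{gain}
J(t,x,\a+\e h)-J(t,x,\a)\le-\frac{c\e}2\,\Gamma(t,x,\a+\e h)\le0\quad\mbox{on }[t_0,T]\times\R^d .
\end{equation}
\end{prop}
\begin{proof}
The first inequality in \eqref{two} follows from \eqref{sign}. For the second, use $|h|^2\le\|\xi\|_\infty^2\psi^{2k+2}$ and Lemma \ref{lem-Hardy} with $n=2k+2$; one constant $L$ serves for all $\beta$ with $|\beta-\a|\le1$. Now \eqref{Taylor} gives \eqref{gain} as soon as $\e\|h\|_\infty\le1$ and $C_HC\e\le c/2$.
\end{proof}

Such a deviation may harm the selves before $t_0$. To help everybody we add up infinitely many deviations, with rapidly decreasing weights.

\begin{thm}\label{thm-strict}
Let $\a\in\cA$ have finite order $k$, and assume one of the following:

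(i) $\inf_x|\kappa(t,x)|>0$ for every $t\in[0,T)$;

(ii) (E) holds, and for every $t\in[0,T)$ there is $R$ with $\inf_x\sup_{|y-x|\le R}|\kappa(t,y)|>0$.

\noindent Then $\a$ is strictly dominated. Moreover, $\hat\a$ can be chosen so that $J(t,x,\a)-J(t,x,\hat\a)$ is bounded below by a positive constant on $[0,T']\times\R^d$ for each $T'<T$.
\end{thm}

If (E) holds and the data and $\a$ are periodic in each coordinate of $x$, then (ii) only asks that $\kappa(t,\cdot)\not\equiv0$ for each $t<T$.

\begin{proof}
{\it Step 1.} Fix $r\in[0,T)$. There are $q>0$ and $R\ge0$, with $R=0$ in case (i), such that each $x$ has a point $y(x)$ with $|y(x)-x|\le R$ and $|\kappa(r,y(x))|\ge3q$. Since $\kappa$ is Lipschitz, we can choose $\d=\d(r)>0$ such that $r+3\d<T$, $8C_K\d\le q$, and, for all $x$,
\begin{equation}\label{ball}
|\kappa(s,y)|\ge2q\quad\mbox{whenever }|s-r|\le2\d,\ |y-y(x)|\le\d .
\end{equation}
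Take smooth $\chi,\theta:\R\to[0,1]$ with $\chi=1$ on $(-\infty,r+2\d]$, $\chi=0$ on $[r+3\d,\infty)$, $\theta=0$ on $(-\infty,q]$ and $\theta=1$ on $[2q,\infty)$. Set
\[
\psi(s,x):=\chi(s)\,\theta(|\kappa(s,x)|),\qquad\xi:=-\kappa .
\]
If $(r-\d)^+\le t\le s$ and $\psi(s,x)>0$, then $s-t\le4\d$ and $|\kappa(s,x)|>q$. So by \eqref{expand},
\[
K\cdot\xi\le-(s-t)^k|\kappa|\big(|\kappa|-4C_K\d\big)\le-\frac{q^2}2(s-t)^k\psi .
\]
Thus \eqref{two} holds for all $t\ge(r-\d)^+$.

Let $\cB:=\{\beta\in\cA:\|\beta-\a\|_{C^1}\le1\}$. For $|t-r|\le\d$ and $\beta\in\cB$,
\[
\Gamma(t,x,\beta)\ge(\d/2)^k\int_{t+\d/2}^{t+\d}\dbP^\beta_{t,x}\big(\psi(s,X_s)=1\big)\,ds .
\]
In case (i) the probability equals $1$, by \eqref{ball}. In case (ii) it is at least $\dbP^\beta_{t,x}(|X_s-y(x)|\le\d)$, which by \eqref{Aronson} has a positive lower bound independent of $(t,s,x,\beta)$. In both cases $\Gamma$ is bounded away from $0$ for $|t-r|\le\d$, $x\in\R^d$ and $\beta\in\cB$.

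{\it Step 2.} The intervals $(r-\d(r),r+\d(r))$ cover $[0,T)$. Using a Lebesgue number on each compact subinterval, we find $0=t_0<t_1<\cdots$ with $t_n\uparrow T$ such that each $[t_n,t_{n+1}]$ lies in one of them. Step 1 then provides $h_n\in\cA$, functions $\Gamma_n\ge0$ and positive constants $c_n,C_n,\gamma_n$ with two properties, valid for all $x$ and all $\beta\in\cB$:
\begin{itemize}
\item \eqref{two} holds with $(h_n,\Gamma_n,c_n,C_n)$ for $t\ge t_n$;
\item $\Gamma_n(t,x,\beta)\ge\gamma_n$ for $t\in[t_n,t_{n+1}]$.
\end{itemize}
Choose $\e_0,\e_1,\ldots>0$ successively, so small that
\begin{gather}
\e_n\|h_n\|_{C^{n+1}}\le2^{-n-1},\qquad2^{n+1}C_HC_n\e_n\le c_n/2,\qquad n\ge0,\label{eps1}\\
\e_n\|K\|_\infty\|h_n\|_\infty+2^{n+1}C_H\e_n^2\|h_n\|^2_\infty\le2^{-n-2}\min_{j<n}c_j\gamma_j\e_j,\qquad n\ge1.\label{eps2}
\end{gather}
By \eqref{eps1}, the series $\hat\a:=\a+\sum_{n\ge0}\e_nh_n$ converges in every $C^N$ norm, and $\hat\a\in\cB$. The Cauchy-Schwarz inequality gives $|\hat\a-\a|^2\le\sum_n2^{n+1}\e_n^2|h_n|^2$. Hence, by \eqref{Taylor},
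\[
J(t,x,\hat\a)-J(t,x,\a)\le\sum_{n\ge0}I_n,\qquad I_n:=\E^{\hat\a}_{t,x}\int_t^T\big[\e_nK\cdot h_n+2^{n+1}C_H\e_n^2|h_n|^2\big]ds .
\]
Making each $\e_n$ smaller at the moment it is chosen, we may assume that \eqref{eps2} also holds with its left side multiplied by $T$. Let $t\in[t_j,t_{j+1})$. For $n\le j$, \eqref{two} and \eqref{eps1} give $I_n\le-\frac12c_n\e_n\Gamma_n(t,x,\hat\a)\le0$, and in particular $I_j\le-\frac12c_j\gamma_j\e_j$. For $n>j$ we have $I_n\le2^{-n-2}c_j\gamma_j\e_j$. Therefore
\[
J(t,x,\hat\a)-J(t,x,\a)\le-\tfrac14c_j\gamma_j\e_j<0\quad\mbox{on }[t_j,t_{j+1})\times\R^d .\qedhere
\]
\end{proof}

\begin{eg}\label{eg-hyperbolic}
An agent with the hyperbolic discount function $D(u)=1/(1+u)$ works for a reward paid at the deadline. Here $d=0$, $m=1$ and
\[
J(t,\a)=\int_t^T\Big[\frac12D(s-t)\a_s^2-D(T-t)\a_s\Big]ds .
\]
By \eqref{HJB} the equilibrium is $\a^*_s=D(T-s)$. By Lebesgue's differentiation theorem it is unique, up to null sets, even among bounded Borel controls. We have
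\[
K(t,s)=D(s-t)D(T-s)-D(T-t),\qquad\kappa_1(s)=-\frac{T-s}{(1+T-s)^2}\ne0\quad\mbox{for }s<T .
\]
So $\a^*$ is strictly dominated, whatever the horizon $T$.
\end{eg}

With two discount rates there is a complete answer: one strategy helps every self who can be helped at all.

\begin{thm}\label{thm-two}
Assume (E) and (C), and suppose that, for some $\rho_1<\rho_2$ and smooth $f_i,g_i$,
\[
f=\sum_{i=1}^2e^{-\rho_i(s-t)}f_i(s,x,a),\qquad g=\sum_{i=1}^2e^{-\rho_i(T-t)}g_i(x).
\]
Let $\a^*\in\cA$ be an equilibrium. Then there is $\hat\a\in\cA$ with $J(t,x,\hat\a)\le J(t,x,\a^*)$ everywhere, and with strict inequality wherever $V(t,x)<J(t,x,\a^*)$. In particular, $\a^*$ is strictly dominated if and only if it is optimal for no $(t,x)$ with $t<T$.
\end{thm}
\begin{proof}
By linearity, $K=\sum_ie^{-\rho_i(s-t)}K_i(s,x)$ with $K_1,K_2$ smooth. As $\kappa_0\equiv0$, we have $K_2=-K_1$. Moreover $e^{-\rho_1u}-e^{-\rho_2u}\ge c'u$ on $[0,T]$ for some $c'>0$. Thus \eqref{sign} holds with
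\[
t_0=0,\qquad k=1,\qquad\xi=-K_1,\qquad\psi=(T-s)|K_1|^2,\qquad c=c'/T .
\]
Take $\hat\a:=\a^*+\e h$ as in \eqref{gain}. Suppose that $J(t,x,\hat\a)=J(t,x,\a^*)$ for some $t<T$ and $x$. Then $\Gamma(t,x,\hat\a)=0$, so $K_1=0$ on $[t,T]\times\R^d$ by \eqref{Aronson}. By (C), $H^{\a^*}$ is convex in $a$, and hence $G^{\a^*}(t,s,\cdot,\cdot)\ge0$ for all $s\ge t$. Now \eqref{diff} shows that $J(t,x,\a^*)=V(t,x)$.
\end{proof}

\begin{rem}
The example in \cite{Zhang} is a deterministic backward system. Theorem \ref{thm-strict} (i) extends to such systems when they are smooth. Indeed, let $Y_t=\int_t^TF(s,Y_s,\a_s)ds\in\R^n$ with $F$ smooth, and let $J(t,\a)$ be a fixed component of $Y_t$. Linearization and Gronwall's inequality give \eqref{Taylor}, where $K(t,s)$ is the corresponding row of $\Pi(t,s)\pa_aF(s,Y_s,\a_s)$, and $\pa_t\Pi=-\pa_yF(t,Y_t,\a_t)\Pi$, $\Pi(s,s)=I$. The proof uses nothing else about $J$. Zhang's own example is not a special case, since there $K\equiv0$ at the equilibrium and the gain is of second order.
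\end{rem}

\section{Non-existence of wise strategies}\label{sect-wise}

We now turn to arbitrary strategies. The noise may be degenerate or absent in this section.

\begin{prop}\label{prop-finite}
A strategy $\a\in\cA$ of finite order is not wise.
\end{prop}
\begin{proof}
Let $k$ be the order. Pick $(t_0,x_0)$ with $t_0<T$ and $\xi:=-\kappa(t_0,x_0)\neq0$. By \eqref{expand} and continuity, there is $\d\in(0,T-t_0)$ such that
\[
K(t,s,x)\cdot\xi\le-\tfrac12|\xi|^2(s-t)^k\quad\mbox{for }t_0\le t\le s\le t_0+\d,\ |x-x_0|\le\d .
\]
Let $\psi$ be smooth with values in $[0,1]$, equal to $1$ at $(t_0,x_0)$, and equal to $0$ when $s\ge t_0+\d$ or $|x-x_0|\ge\d$. Then \eqref{sign} holds. Since $X$ has continuous paths, $\Gamma(t_0,x_0,\beta)>0$ for every $\beta\in\cA$. By \eqref{gain}, $\a$ is not Pareto optimal on $[t_0,T]$.
\end{proof}

The following condition expresses analyticity in the initial time.
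\begin{itemize}
\item[(A)] For each $M$ there is $C$ such that, for all $n\ge0$, $t\le s$ and $|a|\le M$, the functions $\pa_t^nf$, $\pa_t^ng$ and their derivatives in $(x,a)$ up to order two are bounded by $C^{n+1}n!$.
\end{itemize}
It holds when $f=D(s-t)f_0(s,x,a)$ and $g=D(T-t)g_0(x)$, with $f_0,g_0$ smooth and $D$ real analytic on $[0,T]$.

\begin{thm}\label{thm-wise}
Assume (A) and (C). Then $\a\in\cA$ is wise if and only if $J(t,x,\a)=V(t,x)$ for all $(t,x)$. Consequently, a wise strategy exists if and only if the problem is time consistent.
\end{thm}
\begin{proof}
A strategy that is optimal for every $(t,x)$ is clearly wise. Conversely, let $\a$ be wise. By Proposition \ref{prop-finite}, $\kappa_j\equiv0$ for all $j$.

The function $\pa^n_tv^\a$ is given by the same formula as $v^\a$, with $(\pa_t^nf,\pa_t^ng)$ in place of $(f,g)$. Differentiate that formula twice in $x$. The first two derivatives of the state with respect to its initial value have bounded moments and do not depend on $n$. So (A) yields a constant $C$ with $|\pa_t^nK(t,s,x)|\le C^{n+1}n!$ for all $n$ and $t\le s$. Thus $K(\cdot,s,x)$ is real analytic on $[0,s]$. It vanishes to infinite order at $t=s$, so $K(t,s,x)=0$ for all $t\le s$.

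By (C), $H^\a$ is convex in $a$, and therefore $G^\a(t,s,x,a)\ge0$ for $t\le s$. By \eqref{diff}, $\a$ is optimal for every $(t,x)$.
\end{proof}

\section{The generic case}\label{sect-generic}

In this section $d\ge1$. We fix $\lambda>0$ and coefficients $b,\sigma$ as in (E) and (C). Let $\sC$ be the set of smooth pairs $(f,g)$ with $\pa^2_{aa}f\ge\lambda I$. We give it the topology of uniform convergence of each derivative on each set $\{|a|\le M\}$.

The noise allows us to use the larger class $\bar\cA$ of all bounded Borel feedback strategies, and we read Definition \ref{defn} (i) and (iii) with $\bar\cA$ in place of $\cA$. For $\a\in\bar\cA$ the state is defined by Girsanov's theorem. Its marginal laws at later times are equivalent to Lebesgue measure, so $v^\a$ does not change when $\a$ is modified on a null set. By linear parabolic theory \cite[Chapter IV]{LSU}, $v^\a(t,\cdot,\cdot)$ solves its equation in $W^{1,2}_{p,loc}$ for all $p<\infty$. Moreover, each $\pa_t^j\pa_xv^\a$ is bounded and H\"older continuous in $(s,x)$, uniformly in $t$. The function
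\[
G^\a(t,s,x,a)=f(t,s,x,a)-f(t,s,x,\a(s,x))+b_1(s,x)(a-\a(s,x))\cdot\pa_xv^\a(t,s,x)
\]
is then uniformly Lipschitz in $t$ for bounded $a$, and \eqref{diff} holds for all $\a,\beta\in\bar\cA$ by the It\^o-Krylov formula \cite[Section 2.10]{Krylov}. In particular, by \eqref{HJB}, an equilibrium in $\cA$ is also an equilibrium in $\bar\cA$.

Let $\sE\subset\sC$ be the set of pairs that have an equilibrium.

\begin{prop}\label{prop-wellposed}
Let $(f,g)\in\sC$.

(i) If $\a\in\bar\cA$ is an equilibrium or is wise, then it agrees a.e.\ with an equilibrium in $\cA$.

(ii) There is at most one equilibrium in $\cA$.

(iii) $\sE$ is open in $\sC$, and the function $\kappa_1$ of the equilibrium depends continuously on $(f,g)\in\sE$ in the uniform norm.
\end{prop}

We postpone the proof and first derive the main result of this section.

\begin{thm}\label{thm-generic}
(i) $\sE$ is a nonempty open subset of $\sC$. For each pair in $\sE$ the equilibrium is unique in $\bar\cA$ up to null sets, and it has a version $\a^*\in\cA$.

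(ii) There is an open dense subset $\sO$ of $\sE$ such that, for each pair in $\sO$, $\a^*$ is strictly dominated and no strategy in $\bar\cA$ is wise.

(iii) If a pair in $\sC$ satisfies (A) and the problem is not time consistent, then no strategy in $\bar\cA$ is wise.
\end{thm}
\begin{proof}
(i) By Proposition \ref{prop-wellposed}, we only need to see that $\sE\ne\emptyset$. Take any $(f,g)\in\sC$ and $\a\in\cA$, and subtract $\kappa_0(s,x)\cdot(a-\a(s,x))$ from $f$. This leaves $v^\a$ unchanged and makes $\kappa_0$ vanish. By convexity and \eqref{HJB}, $\a$ is an equilibrium of the new pair.

(ii) Let $\sO$ consist of the pairs in $\sE$ whose equilibrium satisfies
\[
\inf_{t\in[0,T],\,x\in\R^d}\ \sup_{|y-x|\le\sqrt d+1}|\kappa_1(t,y)|>0 .
\]
This set is open by Proposition \ref{prop-wellposed} (iii). For a pair in $\sO$, $\a^*$ has order one and is strictly dominated by Theorem \ref{thm-strict} (ii). A wise strategy would agree a.e.\ with $\a^*$, so there is none.

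It remains to prove density. Let $(f,g)\in\sE$, and denote first components by the superscript $1$. For a smooth $\zeta:\R^d\to\R$ put
\[
\tilde f(t,s,x,a):=f(t,s,x,a)+(s-t)\,\zeta(x)\,\big(a^1-\a^{*,1}(s,x)\big).
\]
Then $(\tilde f,g)\in\sC$, and neither $v^{\a^*}$ nor $G^{\a^*}(s,s,x,a)$ changes. So $\a^*$ is still the equilibrium, while $\kappa_1^1$ becomes $\kappa^1_1+\zeta$.

Let $u:=(\frac12,0,\dots,0)\in\R^d$. The plane curves
\[
\ell_n(t):=\big(\kappa_1^1(t,n),\,\kappa_1^1(t,n+u)\big),\qquad t\in[0,T],\ n\in\mathbb{Z}^d,
\]
have lengths bounded by a constant $L$. The $c$-neighborhood of each is covered by at most $L/c+1$ discs of radius $2c$, so its area is at most $4\pi c(L+c)$. Given $\e>0$, choose $c>0$ with $4c(L+c)<\e^2$. Then for each $n$ there is $z_n=(z_n',z_n'')$ with $|z_n|\le\e$ and $|\ell_n(t)+z_n|\ge c$ for all $t$. Fix a smooth $\phi$ supported in $\{|x|<1/4\}$ with $\phi(0)=1$, and take
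\[
\zeta(x):=\sum_{n\in\mathbb{Z}^d}\big[z_n'\phi(x-n)+z_n''\phi(x-n-u)\big].
\]
For all $t$ and $n$ we have $|\kappa_1^1(t,\cdot)+\zeta|\ge c/\sqrt2$ at $n$ or at $n+u$. Thus $(\tilde f,g)\in\sO$. Since $\|\zeta\|_{C^N}=O(\e)$ for each $N$, we have $(\tilde f,g)\to(f,g)$ as $\e\to0$.

(iii) By Proposition \ref{prop-wellposed} (i), a wise strategy in $\bar\cA$ has a version in $\cA$. This version is wise in $\cA$, which contradicts Theorem \ref{thm-wise}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-wellposed}]
For $\a\in\bar\cA$ let $\Psi(\a)(s,x)$ be the minimizer of $G^\a(s,s,x,\cdot)$, that is, the solution $a$ of
\begin{equation}\label{foc}
\pa_af(s,s,x,a)+b_1^\top(s,x)\,p=0,\qquad p=\pa_xv^\a(s,s,x).
\end{equation}
By uniform convexity and the implicit function theorem, $a$ is a $C^\infty$ function of $(s,x,p)$, bounded with all its derivatives for bounded $p$. So $\Psi(\a)$ is bounded and H\"older continuous. Uniform convexity also gives
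\begin{equation}\label{greedy}
G^\a(s,s,x,\Psi(\a)(s,x))\le-\frac\lambda2|\Psi(\a)-\a|^2(s,x).
\end{equation}

We claim that if $\a=\Psi(\a)$ a.e., then $\bar\a:=\Psi(\a)$ is an equilibrium in $\cA$. Indeed, $v^{\bar\a}=v^\a$, so $\bar\a=\Psi(\bar\a)$. Suppose that $\bar\a$ lies in the parabolic H\"older space $C^{n+\nu}$, with $0<\nu<1$. By the Schauder estimates \cite[Chapter IV]{LSU}, each $\pa_t^jv^{\bar\a}(t,\cdot,\cdot)$ lies in $C^{n+2+\nu}$, uniformly in $t$. Then $\bar\a\in C^{n+1+\nu}$ by \eqref{foc}. By induction $\bar\a\in\cA$, and \eqref{HJB} proves the claim.

(i) By the claim, it suffices to show that $\a=\Psi(\a)$ a.e. First let $\a$ be an equilibrium, and take $\beta\equiv a$ in Definition \ref{defn} (i). By \eqref{diff}, the quotient there equals
\[
\frac1\d\int_t^{t+\d}\E^a_{t,x}\big[G^\a(s,s,X_s,a)\big]ds+O(\d).
\]
By the upper bound in \eqref{Aronson} and the continuity of translations in $L^1_{loc}$, this converges to $G^\a(t,t,x,a)$ in $L^1_{loc}([0,T)\times\R^d)$, hence a.e.\ along a sequence. So, for a.e.\ $(t,x)$, $G^\a(t,t,x,a)\ge0$ for all rational $a$, and then for all $a$. By \eqref{greedy}, $\a=\Psi(\a)$ a.e.

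Next let $\a$ be wise, and suppose that $S:=\{|\Psi(\a)-\a|\ge q\}$ has positive measure for some $q>0$. By \eqref{greedy} and the Lipschitz continuity in $t$, there is $\d>0$ such that
\[
G^\a(t,s,x,\Psi(\a)(s,x))\le-\lambda q^2/4\quad\mbox{for }(s,x)\in S,\ 0\le s-t\le\d .
\]
Choose $t_0$ so that $S_0:=S\cap([t_0,t_0+\d]\times\R^d)$ has positive measure. Let $\beta:=\Psi(\a)$ on $S_0$ and $\beta:=\a$ elsewhere. By \eqref{diff},
\[
J(t,x,\beta)-J(t,x,\a)\le-\frac{\lambda q^2}4\,\E^\beta_{t,x}\int_t^T{\bf 1}_{S_0}(s,X_s)\,ds\le0,\qquad t\ge t_0 .
\]
The last inequality is strict at $t=t_0$, a contradiction.

(ii) We prove an estimate that will also give (iii). Fix $M,N>0$. Let $(f,g),(\tilde f,\tilde g)\in\sC$ have $C^2$ norms at most $N$ on $\{|a|\le M\}$, and let $\eta$ be their distance in this norm. Let $\beta,\tilde\beta\in\bar\cA$ be bounded by $M$. The objects $\tilde v,\tilde\Psi$ refer to the second pair. Below, $C$ depends only on $M,N,T,\lambda,b,\sigma$.

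For $\Lambda\ge1$ put $\|\varphi\|_\Lambda:=\sup_{s,x}e^{-\Lambda(T-s)}|\varphi(s,x)|$. A bounded solution of $\pa_sw+\frac12{\rm tr}(\sigma\sigma^\top\pa_{xx}^2w)+F=0$ with $F$ bounded satisfies the standard gradient estimate
\[
\|\pa_xw(s,\cdot)\|_\infty\le C\|\pa_xw(T,\cdot)\|_\infty+C\int_s^T(r-s)^{-1/2}\|F(r,\cdot)\|_\infty\,dr ,
\]
by Duhamel's formula and the bounds on the fundamental solution in \cite[Chapter IV]{LSU}. Hence
\begin{equation}\label{grad}
\|\pa_xw\|_\Lambda\le C\|\pa_xw(T,\cdot)\|_\infty+C\Lambda^{-1/2}\|F\|_\Lambda .
\end{equation}
Apply this to $v^\beta(t,\cdot,\cdot)$ and $\pa_tv^\beta(t,\cdot,\cdot)$, with one fixed $\Lambda$ large enough to absorb the drift term. We get $|\pa_xv^\beta|+|\pa_t\pa_xv^\beta|\le C$. Next apply it to $w:=\tilde v^{\tilde\beta}-v^\beta$ and to $\pa_tw$. For $w$ the source term is
\[
F=(b_0+b_1\tilde\beta)\cdot\pa_xw+b_1(\tilde\beta-\beta)\cdot\pa_xv^\beta+\tilde f(t,s,x,\tilde\beta)-f(t,s,x,\beta),
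\]
and for $\pa_tw$ it is $\pa_tF$. So $\mu:=\sup_t\big(\|\pa_xw(t,\cdot,\cdot)\|_\Lambda+\|\pa_t\pa_xw(t,\cdot,\cdot)\|_\Lambda\big)$ satisfies $\mu\le C\eta+C\Lambda^{-1/2}(\mu+\|\tilde\beta-\beta\|_\Lambda)$. For large $\Lambda$ this gives
\begin{equation}\label{mu}
\mu\le C\eta+C\Lambda^{-1/2}\|\tilde\beta-\beta\|_\Lambda .
\end{equation}
By \eqref{foc} and the uniform convexity of $\tilde f$,
\[
\lambda|\tilde\Psi(\tilde\beta)-\Psi(\beta)|\le|b_1^\top\pa_xw(s,s,x)|+|\pa_a(\tilde f-f)(s,s,x,\Psi(\beta))| .
\]
The last term vanishes if the two pairs coincide, and it is at most $C\eta$ if $\Psi(\beta)=\beta$. So we can fix $\Lambda$ and $C_*$ such that, in either of these two cases,
\begin{equation}\label{contract}
\|\tilde\Psi(\tilde\beta)-\Psi(\beta)\|_\Lambda\le\tfrac12\|\tilde\beta-\beta\|_\Lambda+C_*\eta .
\end{equation}
Two equilibria in $\cA$ of the same pair are bounded fixed points of $\Psi$. By \eqref{contract} with $\eta=0$, they are equal.

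(iii) Let $(f,g)\in\sE$ have the equilibrium $\a^*\in\cA$. Take $M:=\|\a^*\|_\infty+1$, and let $N$ exceed the $C^2$ norm of $(f,g)$ by $1$. If $\eta\le1$ and $2C_*\eta e^{\Lambda T}\le1$, then all elements of the complete metric space $\{\beta\in\bar\cA:\|\beta-\a^*\|_\Lambda\le2C_*\eta\}$ are bounded by $M$. By the two cases of \eqref{contract}, $\tilde\Psi$ maps this space into itself and is a contraction on it. By the claim, its fixed point $\tilde\a^*$ is an equilibrium in $\cA$ for $(\tilde f,\tilde g)$. So $\sE$ is open. Finally,
\[
\kappa_1(s,x)=-(\pa_t\pa_af)(s,s,x,\a^*(s,x))-b_1^\top(s,x)\,(\pa_t\pa_xv^{\a^*})(s,s,x),
\]
and likewise for the second pair. Together with \eqref{mu} and $\|\tilde\a^*-\a^*\|_\Lambda\le2C_*\eta$, this gives $\|\tilde\kappa_1-\kappa_1\|_\infty=O(\eta)$.
\end{proof}

\section{Some counterexamples}\label{sect-eg}

In this section $m=1$, $g=0$ and $T=1$. We first show that the conclusion of Theorem \ref{thm-strict} can fail if $\kappa$ vanishes at a single time.

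\begin{eg}
Let $d=0$ and $f=|a-(s-t)(s-2t)|^2$. The unique equilibrium is $\a^*\equiv0$, and $\kappa_1(s)=2s$ vanishes only at $s=0$. Since $\int_0^st(s-t)(s-2t)\,dt=0$, Fubini's theorem gives
\[
\int_0^1t\,\big[J(t,\beta)-J(t,\a^*)\big]dt=\frac12\int_0^1s^2\beta_s^2\,ds>0\quad\mbox{for }\beta\not\equiv0 .
\]
So $\a^*$ is Pareto optimal on $[0,1]$, although it is not wise, by Proposition \ref{prop-finite}.

The same holds for $d=1$ and $dX=a\,ds+dW$. In that case $v^{\a^*}$ does not depend on $x$, and one repeats the computation with $\E^\beta_{0,0}[J(t,X_t,\beta)]$ in place of $J(t,\beta)$. Thus the strict domination in Theorem \ref{thm-generic} (ii) does not extend to all time inconsistent pairs in $\sE$, even analytic ones.
\end{eg}

Finally, neither (A) nor (C) can be dropped from Theorem \ref{thm-wise}.

\begin{eg}
Let $d=0$, and let $\chi$ be smooth with $\chi=0$ on $(-\infty,\frac12]$ and $\chi>0$ elsewhere. Consider
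\[
f=|a-\chi(s-t)|^2\qquad\mbox{or}\qquad f=\big(1-2(s-t)\big)a^2+a^4 .
\]
The first cost satisfies (C) and the second satisfies (A). In both cases $\a^*\equiv0$ is the only equilibrium, and it is not optimal at $t=0$. A strategy optimal at all times would be an equilibrium, so neither problem is time consistent.

Nevertheless $\a^*$ is wise. Indeed, let $\beta\in\cA$ not vanish identically on $[t_0,1]$. Put $\tau:=\sup\{s:\beta_s\ne0\}$ and $t:=\max(t_0,\tau-\frac14)$. Since $G^{\a^*}(t,s,a)>0$ for $a\ne0$ and $0\le s-t\le\frac14$, \eqref{diff} gives $J(t,\beta)>J(t,\a^*)$.
\end{eg}

\end{document}
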